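# SHRINKING PROJECTION ALGORITHMS WITH PATH LENGTH OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinking projection algorithm picks one point from each member of a decreasing sequence of closed convex sets. We construct a deterministic online rule in Euclidean $\mathbb R^d$ whose total movement is at most $c\sqrt d$ times the distance from the starting point to the current set, where $c$ is an absolute constant. This matches the lower bound of Friedman and Linial for nested convex body chasing, and it removes the factor $\sqrt{\log d}$ from the upper bound of Bubeck, Klartag, Lee, Li and Sellke. We also determine the optimal order in $\ell_p^d$ for each fixed $p\in(1,\infty]$. We then insert the rule into two inertial algorithms for a monotone inclusion and two nonexpansive mappings that have a common solution. The new algorithms converge strongly in every Hilbert space, though not necessarily to the nearest solution. In dimension $d$, their worst-case path length has the least order possible for a convergent deterministic method. The rule uses exact integration, and we make no claim about its running time.

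**Keywords.** Shrinking projection algorithm; Nested convex body chasing; Inertial algorithm; Finite length; Strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $P_C$ is the nearest point map onto a nonempty closed convex set $C$. Let $S,T:H\to H$ be nonexpansive, that is, $1$-Lipschitz. Let $A:H\to H$ be $\chi$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\chi\|Ax-Ay\|^2$ with $\chi>0$. Let $B$ be maximal monotone, with resolvent $J^B_\mu=(I+\mu B)^{-1}$. Write $\Phi$ for the solution set of $0\in(A+B)x$, and $\Psi$ for that of the hierarchical fixed point problem [1]:
$$\text{find }x^*\in\operatorname{Fix}(T)\quad\text{with}\quad\langle(I-S)x^*,x^*-x\rangle\le0,\quad\forall x\in\operatorname{Fix}(T).$$
A fixed point of $S$ satisfies this inequality automatically, so
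$$\Upsilon:=\Phi\cap\Psi\cap\operatorname{Fix}(S)=\Phi\cap\operatorname{Fix}(S)\cap\operatorname{Fix}(T).\tag{1.1}$$

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method. It builds closed convex sets $C_1\supset C_2\supset\cdots$ that contain all solutions, and it takes $x_n=P_{C_n}x_0$. In 2020, Tan and Xu [3] gave two inertial algorithms of this type which converge strongly to $P_\Upsilon x_0$ when $\Upsilon\ne\emptyset$. One of them avoids an extrapolation step by a device of Malitsky and Semenov [4].

From experiments, Tan and Xu reported less oscillation than for a hybrid method, and a performance unaffected by the dimension. Their proofs control $\sum\|x_n-x_{n-1}\|^2$. They do not control the path length $\sum\|x_n-x_{n-1}\|$, which measures the total oscillation and governs the sum of the inertial terms. How short can the path be made, and how must its length depend on the dimension?

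Behind this question lies a geometric problem. Let $E=(\mathbb R^d,\|\cdot\|_E)$ be a normed space. A *rule* assigns a point $x_n\in C_n$ to a starting point $x_0$ and nonempty closed convex sets $C_1\supset\cdots\supset C_n$, without knowledge of the later sets. Let $\Lambda(E)$ be the infimum of the numbers $\Lambda$ for which some rule always satisfies
$$\sum_{n=1}^N\|x_n-x_{n-1}\|_E\le\Lambda\operatorname{dist}_E(x_0,C_N).\tag{1.2}$$
This is the competitive ratio of *nested convex body chasing*.

In 1993, Friedman and Linial [5] introduced convex body chasing, and their lower bound gives $\Lambda(\ell_2^d)\ge\sqrt d$. In 2018, Bansal et al. [6] proved that $\Lambda(\ell_2^d)$ is finite. In 2019, Argue et al. [7] obtained $O(d\log d)$. In 2020, Bubeck, Klartag, Lee, Li and Sellke [8] proved
$$\Lambda(\ell_2^d)=O\big(\sqrt{d\log d}\big),\tag{1.3}$$
and determined $\Lambda(\ell_p^d)$ up to logarithmic factors. They also showed that the Steiner point gives $O(\min\{d,\sqrt{d\log N}\})$ for $N$ sets. The latter bound was extended to sets that are not nested in [9, 10]. We know of no earlier improvement of (1.3).

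In this paper we close the gap. With $c$ denoting an absolute constant, we prove
$$\boxed{\ \sqrt d\le\Lambda(\ell_2^d)\le c\sqrt d\ }$$
and, more generally,
$$\sqrt{d/2}\le\Lambda(\ell_p^d)\le c\sqrt{\frac d{p-1}}\quad(1<p\le2),\qquad d^{1-1/p}\le\Lambda(\ell_p^d)\le c\,d^{1-1/p}\quad(2\le p\le\infty).\tag{1.4}$$
The lower bounds are known [5, 8], as is the case $p=\infty$ [9].

When $\Upsilon\neq\emptyset$, we obtain strongly convergent versions of both algorithms of [3]. In dimension $d$, their path length is at most $c\sqrt d\operatorname{dist}(x_0,\Upsilon)$. No convergent deterministic method that evaluates the operators has a better worst-case order. The limit may differ from $P_\Upsilon x_0$, and this cannot be avoided: every such method that always converges to $P_\Upsilon x_0$ has a path of infinite length on some problem in $\mathbb R^3$.

The logarithm in (1.3) arises because the logarithm of a volume varies by about $d\log(1/\varepsilon)$ before the resolution $\varepsilon$ is reached. We smooth each set at all resolutions and give the $j$th resolution the weight $(j+1)^{-2}$. The resulting potential varies by only $O(d)$, yet it still detects cuts in very thin directions.

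Several ingredients are borrowed. Weighted centroids and the doubling of a radius appear in [8] and [6, 7, 8], respectively. Our smoothing recursion has the form of the recursion in the Parisi formula [11]. The sets onto which we project are translated centroid bodies [12], and our moment comparison adapts the argument behind Borell's lemma [13].

Section 2 lists the tools. Section 3 constructs the rule, and Section 4 applies it to problem (1.1). Section 5 contains the examples that prove optimality.

## 2. PRELIMINARIES

The letter $c$ denotes positive absolute constants that may change from line to line. On $\mathbb R^d$, the symbol $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and all projections are Euclidean. For random vectors $X,X'$ with densities $p,p'$, put $\operatorname{KL}(X'|X)=\int p'\log(p'/p)$. We use the following standard facts.

1. A convex function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient if and only if $f(x+h)+f(x-h)-2f(x)\le L\|h\|^2$ for all $x,h$.
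2. If $\alpha,\beta>0$, then $a^2/\alpha+b^2/\beta\ge(a+b)^2/(\alpha+\beta)$.
3. Every finite sublinear function on $\mathbb R^d$ is the support function of a nonempty compact convex set. Inclusions between such sets are equivalent to inequalities between their support functions.
4. Relative entropy is nonnegative, obeys the chain rule, and does not increase on passing to marginals.

**Lemma 2.1** (Prékopa–Leindler; see [14]). *Fix $\omega>0$, $t\in(0,1)$ and $\gamma\in\mathbb R$, and put $\mathcal I(g)=-\omega\log\int e^{-g/\omega}$. Suppose that $g,g_0,g_1$ are continuous, that the three integrals are finite, and that*
$$g((1-t)y_0+ty_1)\le(1-t)g_0(y_0)+tg_1(y_1)-\gamma\quad\text{for all }y_0,y_1.$$
*Then $\mathcal I(g)\le(1-t)\mathcal I(g_0)+t\,\mathcal I(g_1)-\gamma$.*

**Lemma 2.2** [14]. *Let $X$ have density proportional to $e^{-g}$, where $g-\frac\alpha2\|\cdot\|^2$ is convex and $\alpha>0$. Then $\operatorname{Var}\varphi(X)\le L^2/\alpha$ for every $L$-Lipschitz real function $\varphi$.*

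**Lemma 2.3.** *If $X,X'$ have densities and $\varphi(X),\varphi(X')$ are square integrable, then*
$$|\mathbb E\varphi(X)-\mathbb E\varphi(X')|\le\sqrt{\operatorname{KL}(X'|X)}\,\big(\|\varphi(X)\|_{L^2}+\|\varphi(X')\|_{L^2}\big).$$

*Proof.* Write $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. Apply the Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt{p'})^2\le\operatorname{KL}(X'|X)$ from [15, Section 2.4]. $\square$

## 3. THE MULTISCALE SHRINKING PROJECTION ALGORITHM

Let $E=(\mathbb R^d,\|\cdot\|_E)$ satisfy the following conditions for some $v,\kappa\ge1$:

**(C1)** $\|x\|_E\le\|x\|$ for all $x$, and $\operatorname{vol}\{\|x\|_E\le1\}\le v^d\operatorname{vol}\mathbb B$;

**(C2)** the function $q=\frac\kappa2\|\cdot\|_E^2$ satisfies, for all $x,y$ and $t\in[0,1]$,
$$q((1-t)x+ty)\le(1-t)q(x)+tq(y)-\tfrac12t(1-t)\|x-y\|_E^2.$$

In the Euclidean case, $v=\kappa=1$. For $j\ge0$, put
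$$\omega_j=\frac1{(j+1)^2},\qquad\beta_j=4\cdot2^{-j/2},\qquad\theta_j=\frac j{2(j+1)},\qquad\tau_j=10^{-8}\omega_j^7.$$
For $j\ge1$, put $N_j=(2\pi\omega_j2^{-j})^{d/2}$ and
$$\Gamma_jf(x)=-\omega_j\log\left(\frac1{N_j}\int\ex\!p\left(-\frac{f(y)+2^{j-1}\|y-x\|^2}{\omega_j}\right)dy\right).$$
For a nonempty compact convex set $K$, define
$$U_j^K(x)=\min_{z\in K}\{q(z)+2^{j-1}\|x-z\|^2\},\qquad V_j^K=\lim_{J\to\infty}\Gamma_{j+1}\cdots\Gamma_JU_J^K,$$
and define the *potential* of $K$ by
$$W(K)=-\log\int e^{-V_0^K}.$$

We omit the superscript $K$ when the set is clear. Consider the Markov chain in which $X_0$ has density $e^{W(K)-V_0}$ and, given $X_{j-1}=x$, the vector $X_j$ has density
$$y\mapsto\frac1{N_j}\exp\left(\frac{V_{j-1}(x)-V_j(y)-2^{j-1}\|y-x\|^2}{\omega_j}\right).\tag{3.1}$$
Put $Z=\lim_jX_j$ and $s(K)=\mathbb EZ$. The $j$th *core* $G_j(K)$ is the compact convex set with support function
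$$a\mapsto\langle a,s(K)\rangle+\theta_j\,\mathbb E|\langle a,Z-s(K)\rangle|.$$
In particular, $G_0(K)=\{s(K)\}$. Steps 1 and 2 below show that all these objects exist.

**Theorem 3.1.** *Assume (C1) and (C2), and put $L=\frac32d\log(ev)$ and $R=\sqrt{d\log(ev)/\kappa}$. Let $K_1\supset K_2\supset\cdots$ be nonempty compact convex subsets of $\{\|x\|_E\le R\}$. Generate $\{x_n\}$ by*
$$\begin{cases}k_j(n)=\lfloor(W(K_n)-W(K_1))/\tau_j\rfloor,&j\ge0,\\ t_j(n)=\min\{t\ge1:k_i(t)=k_i(n)\text{ for }0\le i\le j\},&j\ge0,\\ x_n^0=s(K_{t_0(n)}),\\ x_n^j=P_{G_j(K_{t_j(n)})}\,x_n^{j-1},&j\ge1,\\ x_n=\lim_{j\to\infty}x_n^j.\end{cases}\tag{3.2}$$
*Then $x_n$ exists, belongs to $K_n$, and depends only on $K_1,\dots,K_n$. Moreover,*
$$\sum_{n\ge2}\|x_n-x_{n-1}\|_E\le cL.$$
*For each $\eta>0$, at most $cL\log^{15}(2+1/\eta)$ terms of this sum exceed $\eta$.*

*Proof.* The argument has six steps. Primes refer to the objects associated with a second set $K'$.

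**Step 1.** *The potential is well defined, monotone and convex, and it varies by at most $L$.*

Let $\mathcal F_j$ be the class of nonnegative convex functions with a $2^j$-Lipschitz gradient. By fact 1, this class is closed under finite pointwise limits. Put
$$M_jf(x)=\min_y\{f(y)+2^{j-1}\|y-x\|^2\}.$$
The functions $U_j$ are Moreau envelopes, so $U_j\in\mathcal F_j$ and $U_{j-1}=M_jU_j$.

Take $f\in\mathcal F_j$, and let $y^*$ minimize $g_x(y)=f(y)+2^{j-1}\|y-x\|^2$. Then
$$2^{j-1}\|y-y^*\|^2\le g_x(y)-g_x(y^*)\le2^j\|y-y^*\|^2.$$
Gaussian integration gives
$$M_jf\le\Gamma_jf\le M_jf+\tfrac12d\,\omega_j.\tag{3.3}$$
The function $\Gamma_jf$ is convex by Lemma 2.1. Also,
$$g_{x+h}(y+h/2)+g_{x-h}(y-h/2)\le2g_x(y)+2^{j-1}\|h\|^2.$$
The Cauchy–Schwarz inequality therefore yields
$$\Gamma_jf(x+h)+\Gamma_jf(x-h)\le2\Gamma_jf(x)+2^{j-1}\|h\|^2,$$
so $\Gamma_jf\in\mathcal F_{j-1}$.

Each $\Gamma_j$ preserves order and commutes with the addition of constants. Since $\sum\omega_j<\infty$, (3.3) shows that the limit defining $V_j$ exists uniformly, and that
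$$V_j\in\mathcal F_j,\qquad V_{j-1}=\Gamma_jV_j,\qquad U_j\le V_j\le U_j+\frac d{2(j+1)}.\tag{3.4}$$
If $K'\subset K$, then $V_j'\ge V_j$ for all $j$, and hence $W(K')\ge W(K)$.

Next, let $K,Q_0,Q_1$ be nonempty compact convex sets with $(1-t)Q_0+tQ_1\subset K$. We claim that
$$V_j^K((1-t)x+ty)\le(1-t)V_j^{Q_0}(x)+tV_j^{Q_1}(y)-\frac{t(1-t)\|x-y\|_E^2}{2(1+2^{-j})}.\tag{3.5}$$
With $U_j$ in place of $V_j$, this follows from (C1), (C2) and fact 2. For all vectors $h,h'$, we also have
$$\frac{\|h'\|_E^2}{1+2^{-j}}+2^j\|h-h'\|^2\ge\frac{\|h\|_E^2}{1+2^{-(j-1)}}.$$
By Lemma 2.1, applying $\Gamma_j$ to three functions that satisfy the inequality with index $j$ thus gives three functions that satisfy it with index $j-1$. Iterating and passing to the limit proves (3.5). One more use of Lemma 2.1 gives
$$W(K)\le(1-t)W(Q_0)+tW(Q_1).\tag{3.6}$$

Finally, for any $z\in K$, (3.4) implies
$$\tfrac14\|x\|_E^2\le V_0(x)\le q(z)+\tfrac12\|x-z\|^2+\tfrac d2.$$
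By (C1),
$$e^{-q(z)-d/2}(2\pi)^{d/2}\le e^{-W(K)}\le v^d(4\pi)^{d/2}.$$
Consequently,
$$0\le W(K_n)-W(K_1)\le\tfrac12\kappa R^2+d\log(ev)=L.\tag{3.7}$$

**Step 2.** *The chain converges to a point of $K$, and in each direction its rate does not depend on $d$.*

Differentiation of $V_{j-1}=\Gamma_jV_j$ and integration by parts give
$$\nabla V_{j-1}(X_{j-1})=\mathbb E[\nabla V_j(X_j)\mid X_{j-1}]=2^j\,\mathbb E[X_{j-1}-X_j\mid X_{j-1}].\tag{3.8}$$
Thus $\nabla V_j(X_j)$ is a martingale. Fix a Euclidean unit vector $a$. Integration by parts also gives
$$\mathbb E\nabla V_0(X_0)=0,\qquad\mathbb E\langle a,\nabla V_0(X_0)\rangle^2=\mathbb E\,\partial_a^2V_0(X_0)\le1.$$

Since $\omega_j\le1$, Lemma 2.2 applies to the density (3.1) with $\alpha=2^j$. Given $X_{j-1}$, the variance of $\langle a,\nabla V_j(X_j)\rangle$ is therefore at most $2^j$, and that of $\langle a,X_j\rangle$ is at most $2^{-j}$. It follows that
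$$\mathbb E\langle a,\nabla V_j(X_j)\rangle^2\le2^{j+1},\qquad\mathbb E\langle a,X_j-X_{j-1}\rangle^2\le4^{-j}2^j+2^{-j}=2^{1-j}.\tag{3.9}$$
Hence $X_j$ converges almost surely and in $L^2$. Summing the $L^2$ norms of the increments, and using (3.8) for the means, we obtain
$$\|\langle a,Z-X_j\rangle\|_{L^2}\le\beta_j,\qquad s(K)=\mathbb EX_0.\tag{3.10}$$

Let $\pi_j(x)\in K$ attain the minimum that defines $U_j(x)$. Then $\nabla U_j(x)=2^j(x-\pi_j(x))$. By (3.4), for every $h$,
$$U_j(x)+\langle\nabla U_j(x),h\rangle\le V_j(x+h)\le U_j(x)+\tfrac d2+\langle\nabla V_j(x),h\rangle+2^{j-1}\|h\|^2.$$
Optimizing over $h$ gives $\|\nabla U_j-\nabla V_j\|\le\sqrt{2^jd}$. Together with (3.9), this yields $\mathbb E\|X_j-\pi_j(X_j)\|^2\le9d\,2^{-j}$. Therefore
$$\pi_j(X_j)\to Z\in K\quad\text{almost surely}.\tag{3.11}$$

The variable $Y=\langle a,Z-s(K)\rangle$ has mean zero, so
$$\tfrac12\mathbb E|Y|=\mathbb E\max\{Y,0\}\le\max_{z\in K}\langle a,z-s(K)\rangle.$$
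Since $\theta_j\le1/2$, we conclude that $G_j(K)\subset K$.

**Step 3.** *Let $K'\subset K$ and $\Delta=W(K')-W(K)$. Then*
$$\operatorname{KL}(X_j'|X_j)\le\Delta/\omega_j,\tag{3.12}$$
$$\|s(K')-s(K)\|_E\le2\sqrt\Delta.\tag{3.13}$$
*If $K'=\{z\in K:\langle a,z\rangle\ge b\}$, then also*
$$\mathbb P(\langle a,Z\rangle>b)\le e^{-\Delta}.\tag{3.14}$$

Put $\Delta_j=V_j'-V_j\ge0$. The relative entropy of the initial laws is $h_0=\Delta-\mathbb E\Delta_0(X_0')$. By (3.1), the mean relative entropy of the $i$th transitions is
$$h_i=\frac{\mathbb E\Delta_{i-1}(X_{i-1}')-\mathbb E\Delta_i(X_i')}{\omega_i}.$$
These expectations are finite because each $\Delta_i$ has at most quadratic growth. All $h_i$ are nonnegative, and telescoping gives $\sum_{i\le j}\omega_ih_i\le\Delta$. As the weights decrease, fact 4 gives $\operatorname{KL}(X_j'|X_j)\le\sum_{i\le j}h_i\le\Delta/\omega_j$. This is (3.12).

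For (3.13), let $\ell$ be a linear functional of norm one on $E$. Apply (3.5) with $Q_0=Q_1=K$, and then apply Lemma 2.1 on the level hyperplanes of $\ell$. We find that $\ell(X_0)$ has a density $e^{-g}$ for which $g(b)-b^2/4$ is convex. The same holds for every exponential tilt of this density.

By Lemma 2.2, all these tilts have variance at most $2$. Their variances are the second derivatives of the logarithmic moment generating function, so
$$\log\mathbb Ee^{\lambda\ell(X_0-s(K))}\le\lambda^2,\qquad\lambda\in\mathbb R.$$
The density of $X_0'$ is at most $e^\Delta$ times that of $X_0$. Jensen's inequality and (3.10) now give
$$\lambda\,\ell(s(K')-s(K))\le\Delta+\lambda^2.$$
Optimizing over $\lambda$ and $\ell$ proves (3.13).

For (3.14), formula (3.1) and $\omega_j\le1$ give
$$e^{-\Delta_{j-1}(X_{j-1})}=\Big(\mathbb E\big[e^{-\Delta_j(X_j)/\omega_j}\mid X_{j-1}\big]\Big)^{\omega_j}\ge\mathbb E\big[e^{-\Delta_j(X_j)}\mid X_{j-1}\big].$$
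Hence $e^{-\Delta}=\mathbb Ee^{-\Delta_0(X_0)}\ge\mathbb Ee^{-\Delta_j(X_j)}$ for every $j$.

On the event $\langle a,Z\rangle>b$, (3.11) shows that $\pi_j(X_j)\in K'$ for all large $j$, almost surely. For those $j$, we have $U_j'(X_j)=U_j(X_j)$, and thus $\Delta_j(X_j)\le d/(2j+2)$ by (3.4). Fatou's lemma proves (3.14).

**Step 4.** *For a unit vector $a$, put $\sigma=\mathbb E|\langle a,Z-s(K)\rangle|$. Then*
$$\|\langle a,X_j-s(K)\rangle\|_{L^2}\le200\,\omega_j^{-2}(\sigma+\beta_j).\tag{3.15}$$

Write $s=s(K)$, $Y=\langle a,Z-s\rangle$, $u=\sigma+\beta_j$ and $\omega=\omega_j$. Define
$$\phi(b)=W\big(\{z\in K:\langle a,z-s\rangle\ge b\}\big)-W(K),$$
with the value $+\infty$ when the set is empty. This function is nonnegative and nondecreasing, and it is convex by (3.6). By (3.14), $\mathbb P(Y>b)\le e^{-\phi(b)}$.

At $b_0=-8u/\omega$, Markov's inequality gives $\mathbb P(Y>b_0)\ge1-\omega/8$. Thus $\phi(b_0)\le\omega/4$.

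At $b_1=16u$, we claim that $\phi(b_1)\ge\omega/2$. We may assume that the corresponding set $K'$ is nonempty. Let $\varphi(x)=1$ when $\langle a,x-s\rangle\ge8u$, and let $\varphi(x)=-1$ otherwise. By (3.10), $\mathbb E|\langle a,X_j-s\rangle|\le u$, so $\mathbb E\varphi(X_j)\le-3/4$. Since $\langle a,Z'-s\rangle\ge16u$, the same estimate (3.10) for $K'$ gives $\mathbb E\varphi(X_j')\ge3/4$. Lemma 2.3 and (3.12) yield $3/2\le2\sqrt{\phi(b_1)/\omega}$, which proves the claim.

Since $b_1-b_0\le24u/\omega$, convexity implies
$$\phi(b)\ge\frac{b-b_0}{b_1-b_0}\cdot\frac\omega4\ge\frac{\omega^2b}{96u},\qquad b\ge16u.$$
The same reasoning applies to $-a$. Integrating the two tail bounds gives
$$\mathbb EY^2\le(16u)^2+4(96u/\omega^2)^2\le(193u/\omega^2)^2.$$
Now (3.15) follows from (3.10).

**Step 5.** *If $K'\subset K$ and $W(K')-W(K)\le\tau_j$, then*
$$G_j(K)\subset G_{j+1}(K')+5\beta_j\mathbb B.\tag{3.16}$$

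Fix a unit vector $a$. Put $m=\langle a,s(K)\rangle$, let $\sigma$ be as in Step 4, and define $m',\sigma'$ in the same way for $K'$. Set
$$\rho=\sup_\varphi\big|\mathbb E\varphi(\langle a,Z\rangle)-\mathbb E\varphi(\langle a,Z'\rangle)\big|,$$
where $\varphi$ ranges over the $1$-Lipschitz functions on $\mathbb R$ with $\varphi(m)=0$. This number is finite, and
$$|m-m'|\le\rho,\qquad|\sigma-\sigma'|\le2\rho.$$

By (3.10), replacing $Z,Z'$ with $X_j,X_j'$ changes the difference of expectations by at most $2\beta_j$. Lemma 2.3, (3.12) and (3.15) therefore give
$$\begin{aligned}\rho&\le2\beta_j+10^{-4}\omega_j^3\big(200\,\omega_j^{-2}(\sigma+\sigma'+2\beta_j)+\rho\big)\\&\le2\beta_j+\frac{\omega_j}{50}(2\sigma'+2\beta_j+3\rho).\end{aligned}$$
Rearranging, we get $2\rho\le5\beta_j+\omega_j\sigma'/4$. Since $\theta_j\le1/2$ and $\theta_{j+1}-\theta_j\ge\omega_j/4$,
$$m+\theta_j\sigma\le m'+\theta_j\sigma'+2\rho\le m'+\theta_{j+1}\sigma'+5\beta_j.$$
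By fact 3, this proves (3.16).

**Step 6.** *We estimate the movement.*

By construction,
$$t_j(n)\le t_{j+1}(n)\le n,\qquad W(K_n)-W(K_{t_j(n)})\le\tau_j,\qquad x_n^j\in G_j(K_{t_j(n)}).$$
Apply (3.16) with $K=K_{t_j(n)}$, first with $K'=K_{t_{j+1}(n)}$ and then with $K'=K_n$. This gives
$$\|x_n^{j+1}-x_n^j\|\le5\beta_j,\qquad\operatorname{dist}(x_n^j,K_n)\le5\beta_j.$$
Hence the limit $x_n$ exists, lies in $K_n$, and uses only $K_1,\dots,K_n$. Moreover,
$$\|x_n-x_n^j\|\le70\cdot2^{-j/2}.\tag{3.17}$$

Say that $n\ge2$ has *level* $i$ if $i$ is the least index with $k_i(n)\ne k_i(n-1)$. If there is no such index, then $x_n=x_{n-1}$. By monotonicity of $W$ and (3.7), at most $L/\tau_i$ times have level $i$.

If $n$ has level $i\ge1$, then $t_j(n)=t_j(n-1)$ for all $j<i$. Thus $x_n^{i-1}=x_{n-1}^{i-1}$, and (3.17) gives
$$\|x_n-x_{n-1}\|_E\le200\cdot2^{-i/2}.\tag{3.18}$$
If $n$ has level $0$, then (3.13), (3.17) and $2\sqrt\Delta\le1+\Delta$ give
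$$\|x_n-x_{n-1}\|_E\le141+W(K_{t_0(n)})-W(K_{t_0(n-1)}).$$
The potential differences telescope. Therefore
$$\sum_{n\ge2}\|x_n-x_{n-1}\|_E\le L+200\cdot10^8L\sum_{i\ge0}(i+1)^{14}2^{-i/2}\le cL.$$

By (3.18), a step longer than $\eta$ has level at most $\max\{0,2\log_2(200/\eta)\}$. Summing $L/\tau_i$ over these levels proves the last assertion. $\square$

**Corollary 3.1.** *Under (C1) and (C2),*
$$\Lambda(E)\le c\sqrt{\kappa d\log(ev)}.$$
*In particular, the upper bounds in (1.4) hold. In Euclidean $\mathbb R^d$, there is a rule with the following properties, where $D_n=\operatorname{dist}(x_0,C_n)$.*

*(i) $\sum_{n=1}^N\|x_n-x_{n-1}\|\le c\sqrt d\,D_N$ and $\|x_n-x_0\|\le2D_n$.*

*(ii) If all $D_n\le D$ and $0<\varepsilon\le1$, then at most $cd\log^{16}(2/\varepsilon)$ steps are longer than $\varepsilon D$.*

*(iii) Every isometry that fixes $x_0$ and preserves each of $C_1,\dots,C_n$ also fixes $x_n$.*

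*Proof.* Translate so that $x_0=0$, and measure $D_n$ in the norm of $E$. Stay at $0$ while $D_n=0$. Afterwards, let $r_n$ be the least integer power of $2$ with $r_n\ge D_n$.

During each phase in which $r_n$ has a constant value $r$, run (3.2) afresh on the sets
$$(R/r)\big(C_n\cap\{\|x\|_E\le r\}\big),$$
and multiply its output by $r/R$. The first step of the phase has length at most $2r$. The remaining steps have total length at most $cLr/R\le c\sqrt{\kappa d\log(ev)}\,r$. The distinct radii used up to time $N$ sum to at most $4D_N$. This proves the bound on $\Lambda(E)$, and also (i).

For (ii), only phases with $\varepsilon D/2<r\le2D$ matter. There are at most $c\log(2/\varepsilon)$ of them. By Theorem 3.1, each has at most $cd\log^{15}(2/\varepsilon)$ steps longer than $\varepsilon D$. Property (iii) holds because, in the Euclidean case, every operation in the construction commutes with orthogonal maps.

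For $p\ge2$, use the Euclidean rule and $\|x\|_p\le\|x\|\le d^{1/2-1/p}\|x\|_p$.

For $1<p\le2$, take $\|x\|_E=d^{1/2-1/p}\|x\|_p\le\|x\|$. Condition (C2) holds with $\kappa=1/(p-1)$ by [16]. The unit ball of $E$ lies in the $\ell_1$ ball of radius $\sqrt d$, whose volume is $(2\sqrt d)^d/d!\le(2e/\sqrt d)^d$. Since $\mathbb B$ contains a cube of volume $(2/\sqrt d)^d$, condition (C1) holds with $v=e$. $\square$

**Remark 3.1.** The key estimate is (3.16). The admissible change $\tau_j$ in the potential is only polynomially small in $j$, while the correction $5\beta_j$ is exponentially small. Neither depends on $d$. This is why exact membership in $K_n$ costs only a constant factor.

## 4. THE INERTIAL MULTISCALE SHRINKING PROJECTION ALGORITHMS

We first transfer the Euclidean rule to an arbitrary Hilbert space. Suppose that $C_0=H$, and that each nonempty $C_{n+1}$ is obtained from $C_n$ by adding one affine inequality. Let $H_n$ be the span of the normals of the first $n$ inequalities, and put $d_n=\dim H_n$. Gram–Schmidt orthogonalization gives successive bases $e_1,\dots,e_{d_n}$ of these spaces. Write $p_n=P_{C_n}x_0$.

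While $d_n=0$, take $x_n=x_0$. For $k\ge0$, *stage $k$* consists of the times with $2^k\le d_n<2^{k+1}$. Let $n_k$ be its first time. During this stage, apply the rule of Corollary 3.1, started at the origin, to
$$\widehat C_n=\Big\{\xi\in\mathbb R^{2^{k+1}}:p_{n_k}+\sum_{i\le d_n}\xi_ie_i\in C_n\Big\}.$$
These sets are nonempty and nested, because $C_n+H_n^\perp=C_n$. If the rule returns $\xi^n$, define
$$\mathcal R(x_0;C_1,\dots,C_n)=p_{n_k}+\sum_{i\le d_n}\xi_i^ne_i\in C_n.$$

**Theorem 4.1.** *Let $H$ be a real Hilbert space, and let $S,T,A,B$ be as in Section 1. Suppose that $\Upsilon\ne\emptyset$ and that:*

**(D1)** *$|\delta_n|\le\delta$ for some $\delta<\infty$;*

**(D2)** *$\psi_n,\nu_n\in[\alpha,1-\alpha]$ for some $\alpha\in(0,1/2]$;*

**(D3)** *$\mu\in(0,2\chi)$.*

*Choose $x_{-1}=x_0$ and $z_0$ in $H$. Take either $u_n=w_n$ for all $n$, or $u_n=z_n$ for all $n$. For $n\ge0$, let*
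$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=(1-\psi_n)w_n+\psi_n\big(\nu_nSu_n+(1-\nu_n)Tu_n\big),\\ z_{n+1}=J_\mu^B(y_n-\mu Ay_n),\\ C_{n+1}=\{p\in C_n:\|z_{n+1}-p\|^2\le(1-\psi_n)\|w_n-p\|^2+\psi_n\|u_n-p\|^2\},\\ x_{n+1}=\mathcal R(x_0;C_1,\dots,C_{n+1}),\end{cases}\tag{4.1}$$
*where $C_0=H$. With $D=\operatorname{dist}(x_0,\Upsilon)$, the following hold.*

*(i) The sequences $\{x_n\}$ and $\{z_n\}$ converge strongly to the same point of $\Upsilon$.*

*(ii) For every $N$,*
$$\sum_{n=1}^N\|x_n-x_{n-1}\|\le c\sqrt{d_N}\,D\le c\sqrt{\min\{N,\dim H\}}\,D.$$

*(iii) If $\dim H=d<\infty$, $u_n=w_n$ and $0<\varepsilon\le1$, then $\|w_n-z_{n+1}\|\le2(1+\delta)\varepsilon D$ for all but at most $cd\log^{16}(2/\varepsilon)$ indices.*

*Proof.* **Step 1.** *The algorithm is well defined.*

The mapping $F=J_\mu^B(I-\mu A)$ is nonexpansive, and its fixed point set is $\Phi$. For $p\in\Upsilon$, convexity of the squared norm gives
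$$\|z_{n+1}-p\|^2\le\|y_n-p\|^2\le(1-\psi_n)\|w_n-p\|^2+\psi_n\|u_n-p\|^2.$$
Thus $\Upsilon\subset C_n$ for every $n$. The terms $\|p\|^2$ cancel in each cut, so the cuts are affine.

**Step 2.** *We prove (ii) and (iii).*

For $m\ge n$, the projection inequality gives
$$\|p_m-p_n\|^2\le\|p_m-x_0\|^2-\|p_n-x_0\|^2\le D^2.$$
Hence $\{p_n\}$ converges. In stage $k$, we have
$$\operatorname{dist}(0,\widehat C_n)=\operatorname{dist}(p_{n_k},C_n)\le\rho_k:=\sup_{m\ge n_k}\|p_m-p_{n_k}\|\le D.$$

The sets presented to the rule up to time $n$ are invariant under reflection in any coordinate $i>d_n$. By Corollary 3.1(iii), $\xi_i^n=0$ for these coordinates. Therefore $\|x_n-x_{n-1}\|=\|\xi^n-\xi^{n-1}\|$ within a stage, and
$$\|x_n-p_{n_k}\|\le2\rho_k.\tag{4.2}$$
The step entering stage $k$ has length at most $5D$. Its other steps have total length at most $c\,2^{k/2}D$. Summing over $2^k\le d_N$ proves (ii).

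If $\dim H=d$, the same summation and Corollary 3.1(ii) show that at most $cd\log^{16}(2/\varepsilon)$ steps exceed $\varepsilon D$. When $u_n=w_n$, the inclusion $x_{n+1}\in C_{n+1}$ gives
$$\|w_n-z_{n+1}\|\le2\|w_n-x_{n+1}\|\le2\|x_{n+1}-x_n\|+2\delta\|x_n-x_{n-1}\|.$$
This proves (iii).

**Step 3.** *The sequences converge strongly.*

If $\{d_n\}$ is bounded, then $\{x_n\}$ has finite length by (ii). Otherwise $\rho_k\to0$, and (4.2) shows that $x_n\to\lim p_n$. In both cases, $x_n\to x^*\in\bigcap_nC_n$, and $w_n\to x^*$ by (D1). Taking $p=x^*$ in the cut gives
$$\|z_{n+1}-x^*\|^2\le\|w_n-x^*\|^2+(1-\alpha)\|u_n-x^*\|^2.$$
For either choice of $u_n$, it follows that $z_n\to x^*$ and $u_n\to x^*$.

**Step 4.** *The limit belongs to $\Upsilon$.*

Pass to a subsequence along which $\psi_n\to\psi$ and $\nu_n\to\nu$. Then $x^*=Fy^*$, where
$$y^*=(1-\psi)x^*+\psi\nu Sx^*+\psi(1-\nu)Tx^*.$$
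Fix $p\in\Upsilon$. All three coefficients are positive, and the three points lie in the ball about $p$ of radius $\|x^*-p\|$. On the other hand, $\|y^*-p\|\ge\|Fy^*-p\|=\|x^*-p\|$. Strict convexity of the ball forces $Sx^*=Tx^*=x^*$. Hence $y^*=x^*=Fx^*$, and $x^*\in\Upsilon$ by (1.1). $\square$

**Remark 4.1.** Suppose that the last line of (4.1) is replaced with $x_{n+1}=P_{C_{n+1}}x_0$. The choices $u_n=z_n$ and $u_n=w_n$ then give Algorithms (3.1) and (4.1) of [3], respectively, with $C=H$.

## 5. WORST-CASE EXAMPLES

**Example 5.1.** For completeness, we recall the lower bounds in (1.4) from [5, 8]. Start at $x_0=0$. Given orthogonal vectors $h_1,\dots,h_m$, let
$$C_n=\{z:\langle h_i,z\rangle=\epsilon_i,\ i\le n\},$$
where $\epsilon_n\in\{-1,1\}$ is chosen so that $|\langle h_n,x_{n-1}\rangle-\epsilon_n|\ge1$.

For the $d$ coordinate vectors, the $\ell_p$ length is at least $d$, and the final distance is $d^{1/p}$. This gives the ratio $d^{1-1/p}$.

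For $p\le2$, use the rows of a Hadamard matrix whose order $m\in(d/2,d]$ is a power of $2$, padded with zeros. By Hölder's inequality, each step has length at least $m^{1/p-1}$. The point $m^{-1}\sum_i\epsilon_ih_i\in C_m$ has $\ell_p$ norm at most $m^{1/p-1/2}$. The ratio is therefore at least $\sqrt m$.

The next two examples concern arbitrary methods. Take $S=T=I$, $A=0$ and $B=\partial f$, where $f$ is continuous and convex and has a minimizer. Then $\Upsilon=\operatorname{argmin}f$.

A *deterministic method* starts at $x_0=0$. At step $n$, it chooses $u_n\in H$ and $\mu_n>0$, receives $v_n=J_{\mu_n}^{\partial f}u_n$, and outputs $x_n$. Its choices may be arbitrary functions of the answers received so far. It is *convergent* if its outputs converge strongly to a minimizer for every such $f$. The following lemma is a resisting oracle construction in the sense of [17].

**Lemma 5.1.** *Fix a deterministic method on $H=H'\times\mathbb R$. Let $Q_1\supset Q_2\supset\cdots$ be closed convex subsets of $H'$ with nonempty intersection $Q$. To each such sequence one can assign a continuous convex function $f$ and a number $t\in[0,1]$ so that $\operatorname{argmin}f=Q\times\{t\}$ and the $n$th output on $f$ depends only on $Q_1,\dots,Q_n$.*

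*Proof.* Start with $I_0=[0,1]$ and $f_0=0$. At query $u_n$, let $I_n$ be the first of the two closed outer thirds of $I_{n-1}$ that misses the last coordinate of $u_n$. Put $g_n=\operatorname{dist}(\cdot,Q_n\times I_n)^2$.

Assuming inductively that $f_i(v_i)>0$ for $i<n$, take the largest $\eta_n\in(0,1]$ such that $\eta_ng_n(v_i)\le f_i(v_i)$ for all $i<n$. Set
$$f_n=\max\{f_{n-1},\eta_ng_n\},\qquad v_n=J_{\mu_n}^{\partial f_n}u_n.$$
If $f_n(v_n)=0$, then $v_n\in Q_n\times I_n$ and $0\le f_n\le\|\cdot-v_n\|^2$. This forces $\partial f_n(v_n)=\{0\}$ and $u_n=v_n$, contrary to the choice of $I_n$. So the induction continues.

Let $\{t\}=\bigcap_nI_n$ and $f=\sup_nf_n$. The function $f$ is convex and satisfies $0\le f\le\operatorname{dist}(\cdot,Q\times\{t\})^2$, so it is continuous. Its zero set is $Q\times\{t\}$. Since $f\ge f_n$ with equality at $v_n$, we have $J_{\mu_n}^{\partial f}u_n=v_n$ for every $n$. $\square$

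Suppose that the method is convergent. If, after any finite history, we keep repeating one set $Q$, then the first component of the output converges to a point of $Q$. We can therefore bring it arbitrarily close to that point in finitely many steps, and then pass to a smaller set.

**Example 5.2.** Let $H=\mathbb R^{d-1}\times\mathbb R$ with $d\ge2$, and fix a convergent deterministic method. For $k=1,\dots,d-1$, choose $\epsilon_k\in\{-1,1\}$ at distance at least $1$ from the $k$th coordinate of the current output. Repeat the set $\{z:z_i=\epsilon_i,\ i\le k\}$ until that coordinate is within $1/2$ of $\epsilon_k$. Keep the last set forever.

The resulting problem has $D=\operatorname{dist}(0,\Upsilon)\le\sqrt d$, while
$$\sum_n\|x_n-x_{n-1}\|\ge\frac{d-1}2\ge\frac14\sqrt d\,D.$$
In $\ell_2\times\mathbb R$, the same construction with $\epsilon_k=\pm1/k$ and tolerances $1/(2k)$ gives a problem on which the path has infinite length.

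**Example 5.3.** Suppose that a deterministic method on $\mathbb R^2\times\mathbb R$ always converges to $P_\Upsilon0$. Put $b_1=1$ and $b_{k+1}=b_k+k^{-2}$, and define
$$a_{2k}=(0,b_k),\qquad a_{2k+1}=(1/k,b_k),\qquad k\ge1.$$
These points converge, and $\langle a_i,a_m-a_i\rangle\ge0$ whenever $m>i$. For even $i$ this is immediate. For $i=2k+1$, the inner product is at least $-k^{-2}+b_k(b_{k+1}-b_k)\ge0$.

Thus $a_i$ is the point nearest the origin in the compact set $\overline{\operatorname{conv}}\{a_m:m\ge i\}$. Present these sets in order, repeating the $i$th until the first component of the output is within $2^{-i}$ of $a_i$. Since $\sum_k\|a_{2k+1}-a_{2k}\|=\infty$, Lemma 5.1 gives one problem in $\mathbb R^3$ on which the path has infinite length.

This applies to both algorithms of [3]. For the related phenomenon of Tikhonov paths of infinite length, see [18].

**Remark 5.1.**

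1. Theorem 4.1 and Example 5.2 show that the least worst-case path length of a convergent deterministic method in dimension $d$ has order exactly $\sqrt d\operatorname{dist}(x_0,\Upsilon)$. Algorithm (4.1) attains this order for every bounded inertial sequence.
2. The absolute constants obtained here are very large, and we have not studied the cost of computing the potential or the cores. The results concern movement and the number of iterations.
3. The exact order for $\ell_1^d$, and for sets that are not nested, is not determined here.
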